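# When can nonlinear dictionary learning uniquely recover sparse data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse codes can be learned, up to permutation and scaling, from their images under an unknown linear map. We show that linearity is not needed. Let random $k$-sparse codes pass through an unknown map that is smooth and bi-Lipschitz on sparse vectors. Any sparse model of the same kind that reconstructs the outputs with root-mean-square error $\varepsilon$ identifies all but an $O(\varepsilon^{2/9})$ fraction of the active features. It also recovers their values, up to one fixed scaling and a sparse offset, with mean squared error $O(\varepsilon^{2/9}+k^{-1/4})$. The constants depend on neither the dimensions nor the sparsity, and the learned model may have arbitrarily many units. Nearly linearly many samples in the number of parameters suffice. The main tool is a combinatorial lemma on maps between $k$-element sets that preserve small distances on average.

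## I. Introduction

Sparse coding [1] explains a data point as a combination of a few columns of a learned dictionary. Hillar and Sommer [2] asked when this explanation is forced by the data. Suppose that $y_i=Aa_i$, where each $a_i\in\mathbb R^m$ is $k$-sparse (has at most $k$ nonzero entries) and $A$ is injective on such vectors. They proved that, for suitable $a_i$, every other $k$-sparse coding $y_i=Bb_i$ with $m$ columns satisfies

$$A=BPD\quad\text{and}\quad b_i=PDa_i, \tag{1}$$

with $P$ a permutation matrix and $D$ an invertible diagonal matrix.

Their motivation was communication in the brain [3]. A region that receives only a compressed version of another region's activity could recover that activity by learning to reconstruct its own input. Neurons, however, are not linear, and neither are the layers of artificial networks. It is more realistic to suppose that the data are $y=f(a)$ for an unknown nonlinear *generation map* $f$, and that the learner fits $\hat y=h(b)$ with a nonlinear *reconstruction map* $h$.

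There is reason to doubt that (1) survives. Independent components are not identifiable from nonlinear mixtures [4]. Xu et al. [5] show by an example with two latent variables that sparsity does not restore exact identifiability. We prove that nevertheless both halves of (1) hold approximately, with an error that tends to zero as the reconstruction improves and the number of active features grows.

Throughout, $L\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $\nabla f$ is the Jacobian matrix.

**Definition 1.** A $C^1$ map $f:\mathbb R^m\to\mathbb R^n$ is *$(s,L,\varepsilon)$-regular* if

$$L^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le L\|x-x'\|, \tag{2}$$

$$\|(\nabla f(x)-\nabla f(x'))u\|\le\big(L\|x-x'\|^{1/2}+\varepsilon\big)\|u\| \tag{3}$$

whenever $x,x',u$ are supported in a common set of at most $s$ coordinates and $\|x\|,\|x'\|\le1$.

For linear maps this is the restricted isometry property with arbitrary distortion. Related conditions are used in nonlinear compressed sensing, where $f$ is known [6]. A regular map need not be close to a linear one. For instance, a restricted isometry may be followed by any bi-Lipschitz map of $\mathbb R^n$ with Lipschitz Jacobian.

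**Definition 2.** Fix a unimodal probability density $\nu$ on an interval that contains $0$ and lies in $[-1,1]$, with $1/L\le\nu\le L$ there. A *random draw* is a vector $a\in\mathbb R^m$ with a uniformly random $k$-element support and nonzero entries $v_j/\sqrt k$, where the $v_j$ are independent with density $\nu$.

The uniform density on $[0,1]$ gives the random draws of [2], rescaled so that $\|a\|\le1$.

**Problem 1.** Let $a$ be a random draw, and suppose that a learner finds $h$ and a sparse code $b$ with $h(b)\approx f(a)$. Must $b$ be close to a fixed permutation and scaling of $a$?

Our main result answers this question. Write $[m]=\{1,\dots,m\}$, and let $\triangle$ denote symmetric difference.

**Theorem 1.** *Let $0<\varepsilon\le1$, $5k\le m\le m'$, and $k\le\ell\le(1+\varepsilon)k$. Let $f:\mathbb R^m\to\mathbb R^n$ be $(2k,L,\varepsilon)$-regular and let $h:\mathbb R^{m'}\to\mathbb R^n$ be $(4\ell,L,\varepsilon)$-regular. Let $a$ be a random draw, and let $b$ be any $\ell$-sparse random vector in the unit ball, jointly distributed with $a$, such that*

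$$\mathbb E\|f(a)-h(b)\|^2\le\varepsilon^2 .$$

*Then there are an injection $\pi:[m]\to[m']$, with matrix $P=(\mathbf e_{\pi(1)}\cdots\mathbf e_{\pi(m)})$, a matrix $D=\operatorname{diag}(d_j)$ with $(2L^2)^{-1}\le|d_j|\le2L^2$, and a vector $c$ with at most $C\varepsilon^{2/9}k$ nonzero entries, such that*

$$\mathbb E\,\big|\operatorname{supp}b\ \triangle\ \pi(\operatorname{supp}a)\big|\le C\varepsilon^{2/9}k, \tag{4}$$

$$\mathbb E\,\frac1k\sum_{j\in\operatorname{supp}a}\|\partial_jf(a)-d_j\,\partial_{\pi(j)}h(b)\|^2\le C\big(\varepsilon^{2/9}+k^{-1/4}\big), \tag{5}$$

$$\mathbb E\,\|b-PDa-c\|^2\le C\big(\varepsilon^{2/9}+k^{-1/4}\big). \tag{6}$$

*Here $C=L^{C_0}$ for an absolute constant $C_0$.*

Inequalities (5) and (6) are the two halves of (1). The rule producing $b$ may be discontinuous or random, and the learner need not know $\nu$. Adversarial measurement noise can be absorbed in $\varepsilon$. Since $C$ does not depend on $k,m,m'$, or $n$, a small constant relative error suffices in all dimensions. Section III gives a version for finitely many samples.

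The closest earlier results appear in Table I. The linear theory, which goes back to [7], was made stable under noise in [8]. Nelson et al. [9] obtain approximate uniqueness for linear reconstruction maps under a restricted isometry assumption, with bounds depending on $k$. Xu et al. [5] treat piecewise linear maps when the values are Gaussian and the data come grouped by support.

| Result | Maps | Reconstruction error | Data |
|---|---|---|---|
| [2] | linear | none | $k\binom mk^2$ samples |
| [8] | linear | bounded on each sample | $m(k-1)\binom mk+m$ samples |
| [9] | linear | bounded almost surely | full distribution |
| [5] | piecewise linear | none | full distribution, grouped by support |
| Theorem 1 | regular | constant mean square | full distribution |
| Theorem 2 | regular | constant on each sample | nearly linear in the number of parameters |

*Table I. Uniqueness guarantees for sparse codes. In the linear setting, [2] and [8] need no injectivity assumption on the learned dictionary.*

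Other approaches to nonlinear identifiability use auxiliary variables [10], sparsity of the Jacobian [11], [12], or closeness to a local isometry [13]. Zhou and Klindt [14] connect linear sparse coding with nonlinear identifiability theory. We know of no earlier result that recovers sparse codes up to scaling for a general class of smooth maps without side information.

As a motivating example, let $f$ be a layer of threshold-linear neurons with random weights. We show that for fixed $\varepsilon$, a layer of $O(k\log(m/k))$ neurons is covered by (4) and (6). The communication scheme of [2], [3] therefore works through a nonlinear bottleneck whose width has the order familiar from compressed sensing.

Section II states our combinatorial tool and derives Theorem 1. Section III states the results on finite samples and random layers, and Section IV proves them. Section V is a discussion. The Appendix proves the combinatorial lemma.

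## II. Nonlinear uniqueness theorem

We write $\binom{[m]}k$ for the $k$-element subsets of $[m]$ and $M_S$ for the columns of a matrix $M$ indexed by $S$. The vector $x_S$ is $x$ with its entries outside $S$ set to zero. The orthogonal projection onto $U$ is $\Pi_U$, the Frobenius norm is $\|\cdot\|_F$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The notation $X\lesssim Y$ means $X\le L^{O(1)}Y$, with an absolute exponent. Put

$$\eta=\varepsilon^{2/9},\qquad \zeta=\eta+k^{-1/4},\qquad r=\frac1{200L^{10}} .$$

We may assume $\varepsilon\le r$. Otherwise Theorem 1 holds with any $\pi$, $D=I$, and $c=0$.

It helps to recall the exact linear case. There each support $S$ has a partner $T$ with $\operatorname{Span}\{A_S\}=\operatorname{Span}\{B_T\}$, and the main lemma of [2] intersects these spans to produce a permutation. We replace the spans by tangent spaces. These agree only approximately and on average, and they can be compared only at nearby points. The next lemma shows that this is enough.

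**Definition 3.** Random sets $S,S'\in\binom{[m]}k$ are *$p$-close* if there is a random $K\subseteq S\cap S'$ such that both $(S,K)$ and $(S',K)$ have the following law: the first set is uniform, and the second arises by deleting each of its elements independently with probability $p$.

**Lemma 1 (Main Lemma).** *Let $5k\le m\le m'$, $0<p\le1$, and $\alpha>0$. Let $F$ assign to each $S\in\binom{[m]}k$ a subset of $[m']$ of size at most $(1+\alpha)k$. Suppose that every $p$-close pair satisfies*

$$\mathbb E\,\Big|\,|F(S)\triangle F(S')|-|S\triangle S'|\,\Big|\le\alpha k. \tag{7}$$

*Then some injection $\pi:[m]\to[m']$ has $\mathbb E|F(S)\triangle\pi(S)|=O(\alpha k/p^3)$ for uniform $S$, with an absolute implied constant.*

The proof is in the Appendix. To apply the lemma, associate with the pair $(a,b)$ the objects

$$S=\operatorname{supp}a,\qquad T=\operatorname{supp}b,\qquad A=\nabla f(a),\qquad B=\nabla h(b),$$

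$$U=\operatorname{Span}\{A_S\},\qquad V=\operatorname{Span}\{B_T\},\qquad \delta=\|f(a)-h(b)\| .$$

Differentiating (2) gives

$$L^{-1}\|u\|\le\|Au\|\le L\|u\|\quad\text{if }|S\cup\operatorname{supp}u|\le2k. \tag{8}$$

The same bounds hold for $B$ if $|T\cup\operatorname{supp}u|\le4\ell$.

We will construct several dependent vectors $a,a',\dots$, each of which is a random draw. To each we attach a code sampled from the conditional law of $b$ given that value of $a$, using fresh randomness. We call the resulting pairs *copies*, and write $S',T',A',\dots$ for their associated objects. Every copy has the law of $(a,b)$.

Consider three copies, not necessarily distinct, with $|S\cup S'\cup S''|\le2k$. Let $t$ be the diameter of $\{a,a',a''\}$, let $\tau$ be the larger of $t$ and the diameter of $\{b,b',b''\}$, and let $\bar\delta=\delta+\delta'+\delta''$. By (2),

$$\tau\le\min(2,\,L^2t+L\bar\delta),\qquad\text{so}\qquad\tau^{3/2}\lesssim t^{3/2}+\bar\delta. \tag{9}$$

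Integrating (3) along the segments from $a''$ to $a'$ and from $b''$ to $b'$ gives

$$\|A(a'-a'')-B(b'-b'')\|\le\bar\delta+2(L\tau^{1/2}+\varepsilon)\tau\lesssim t^{3/2}+\varepsilon+\bar\delta. \tag{10}$$

Our first goal is to show that $U$ and $V$ nearly coincide. We use a test for linearity.

**Lemma 2.** *Let $g$ be uniform in a box in $\mathbb R^k$, and let $X$ be a bounded random vector with least-squares affine approximation $\Lambda(g)$. Let $g^1,g^2$ be independent and uniform in the box. Let $(g^3,g^4)$ be a conditionally independent copy of $(g^1,g^2)$ given $g^1+g^2$. Sample each $X^i$, with fresh randomness, from the law of $X$ given $g=g^i$. Then*

$$\mathbb E\|X^1+X^2-X^3-X^4\|^2\ge2\,\mathbb E\|X-\Lambda(g)\|^2 .$$

*Proof.* We may take $X$ scalar and centered, and the box to be $[0,1]^k$. Let $u=\mathbb E[X\mid g]$ and $Hu=\mathbb E[u(g^1)\mid g^1+g^2]$. The left side equals

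$$4\,\mathbb E(X-u)^2+4\,\mathbb Eu^2-8\,\mathbb E(Hu)^2. \tag{11}$$

Suppose first that $k=1$, and put $w(s)=\int_0^su$. For $0<s<1$, the sum $g^1+g^2$ has density $s$ at $s$, where $Hu=w(s)/s$. It has density $1-s$ at $1+s$, where $Hu=-w(s)/(1-s)$. Hence

$$\mathbb E(Hu)^2=\int_0^1\frac{w(s)^2}{s(1-s)}\,ds .$$

The Legendre polynomials on $[0,1]$ satisfy $(s(1-s)p_d')'=-d(d+1)p_d$. Integration by parts therefore shows that the $Hp_d$ are orthogonal, with $\mathbb E(Hp_d)^2=\mathbb Ep_d^2/(d(d+1))$ for $d\ge1$. Also $H1=1$.

For general $k$, the operator $H$ is the tensor power of this one. It maps products of Legendre polynomials to orthogonal functions. It multiplies the squared norm by $1/2$ in total degree one and by at most $1/4$ in higher degrees. Substituting in (11) proves the lemma. ∎

**Lemma 3.** *We have $\mathbb E\|\Pi_{V^\perp}A_S\|_F^2\lesssim\eta k$ and $\mathbb E\|\Pi_U-\Pi_V\|_F^2\lesssim\eta k$.*

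*Proof.* Put $\rho=\varepsilon^{2/3}$. The density $\nu$ is a mixture of uniform densities on the intervals $\{\nu>z\}$, $0\le z\le L$. Cut each interval into the fewest equal pieces of length at most $\rho$. The pieces shorter than $\rho/2$ have total weight at most $L\rho$. We can thus generate $a$ by choosing $S$, then a box with sides $\lambda_j/\sqrt k$ for $j\in S$, and then a uniform point of the box. Here $\lambda_j\le\rho$, and $\lambda_j\ge\rho/2$ except with probability $L\rho$. Each box has diameter at most $\rho$.

Within the box take four copies as in Lemma 2, so that $a^1+a^2=a^3+a^4$. Apply (10), with the Jacobians of the first copy, to $a^1-a^3$ and to $a^2-a^4$. Adding the results and using (8) for $B$ gives

$$\mathbb E\|b^1+b^2-b^3-b^4\|^2\lesssim\rho^3+\varepsilon^2=2\rho^3 .$$

Conditionally on the box, let $\Lambda(a)$ be the best affine approximation of $b$, and put

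$$z_i=\Pr(b_i=0),\qquad \sigma_i^2=\operatorname{Var}\Lambda_i,\qquad s_i^2=\mathbb E(b_i-\Lambda_i)^2 .$$

The conditional variance of $b_i$ is $\sigma_i^2+s_i^2$. Averaging over boxes, Lemma 2 gives $\mathbb E\sum s_i^2\lesssim\rho^3$, and (9) gives $\mathbb E\sum\sigma_i^2\lesssim\rho^2$.

If $\sigma_i>0$, then $\Lambda_i$ has a log-concave density, which is at most $1/\sigma_i$ [15, Lemma 5.5]. The integral of $\Lambda_i^2$ over any event of probability $z_i$ is then at least $z_i^3\sigma_i^2/12$. The event $b_i=0$ gives $z_i^3\sigma_i^2\le12s_i^2$. By Hölder's inequality,

$$\mathbb E\sum_iz_i(\sigma_i^2+s_i^2)\lesssim(\rho^3)^{1/3}(\rho^2)^{2/3}+\rho^3\lesssim\rho^{7/3}. \tag{12}$$

Now take three copies that are independent given the box. Then $\mathbb E\|(b'-b'')_{T^c}\|^2$ is twice the left side of (12). Since $\Pi_{V^\perp}B_T=0$, inequality (10) yields

$$\mathbb E\sum_{j\in S}\frac{\lambda_j^2}{6k}\|\Pi_{V^\perp}A_j\|^2=\mathbb E\|\Pi_{V^\perp}A(a'-a'')\|^2\lesssim\rho^{7/3}.$$

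The indices with $\lambda_j<\rho/2$ contribute at most $L^3\rho k$ to $\mathbb E\|\Pi_{V^\perp}A_S\|_F^2$. As $\rho^{1/3}=\eta$, the first claim follows. The second follows from

$$\|\Pi_U-\Pi_V\|_F^2=|T|-k+2\|\Pi_{V^\perp}\Pi_U\|_F^2\le\varepsilon k+2L^2\|\Pi_{V^\perp}A_S\|_F^2 .\qquad∎$$

Next we read distances between supports from the tangent spaces. Curvature turns a tangent space slightly, possibly in every direction. Changing one element of the support turns it sharply in one direction. Counting large singular values separates these two effects.

**Lemma 4.** *If two copies satisfy $\|a-a'\|\le r$ almost surely, then*

$$\mathbb E\,\big|\,|T\triangle T'|-|S\triangle S'|\,\big|\lesssim\eta k.$$

*Proof.* The quantity is at most $4k$, and $\max(\delta,\delta')>r$ has probability at most $2\varepsilon^2/r^2\lesssim\eta$. So suppose $\delta,\delta'\le r$. Then $\|b-b'\|\le3L^2r$. By (3) and the choice of $r$, both $(A-A')_{S'}$ and $(B-B')_{T'}$ have norm at most $1/(4L^3)$.

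Let $\tilde U=\operatorname{Span}\{A_{S'}\}$. The nonzero singular values of a difference of two orthogonal projections are the sines of the nonzero principal angles, each taken twice, together with as many ones as the difference in dimensions [16]. By (8), $U\cap\tilde U=\operatorname{Span}\{A_{S\cap S'}\}$, so $\Pi_U-\Pi_{\tilde U}$ has exactly $|S\triangle S'|$ nonzero singular values.

Each of these is at least $L^{-2}$. Indeed, a unit vector $Au$ with $\operatorname{supp}u\subseteq S$ that is orthogonal to $U\cap\tilde U$ has $\|u_{S\setminus S'}\|\ge1/L$. Its distance from $\tilde U$ is then at least $L^{-2}$, by (8).

The spaces $\tilde U$ and $U'$ have equal dimension, and so $\|\Pi_{\tilde U}-\Pi_{U'}\|\le L\|(A-A')_{S'}\|\le1/(4L^2)$. Thus $\Pi_U-\Pi_{U'}$ has $|S\triangle S'|$ singular values at least $3/(4L^2)$, and the others are at most $1/(4L^2)$. The same argument applies to $\Pi_V-\Pi_{V'}$ and $|T\triangle T'|$.

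By Mirsky's inequality [16], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Therefore

$$\big|\,|T\triangle T'|-|S\triangle S'|\,\big|\le4L^4\big\|(\Pi_U-\Pi_V)-(\Pi_{U'}-\Pi_{V'})\big\|_F^2 ,$$

and Lemma 3 finishes the proof. ∎

*Proof of Theorem 1.*

**Step 1: supports.** The quantile function $q$ of $\nu$ is $L$-Lipschitz on $[0,1]$ and has a zero. Given a uniform $S$, take independent uniform $\theta_j,\omega_j\in[0,1]$ and put

$$a(x)_j=k^{-1/2}\,q\big(2\operatorname{dist}(\theta_j+x\omega_j,\mathbb Z)\big),\qquad j\in S,\quad 0\le x\le1 .$$

Each $a(x)$ is a random draw, the path has speed at most $2L$, and its endpoints are independent given $S$. Divide it into $\lceil2L/r\rceil$ steps and apply Lemma 4 to each. This shows that $\mathbb E|T\triangle T'|\lesssim\eta k$ for copies that are independent given their common support. Choosing the best value of $T'$ for each $S$ gives a map $F$ with

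$$|F(S)|\le\ell,\qquad\mathbb E|T\triangle F(S)|\lesssim\eta k. \tag{13}$$

Let $p=r/(2L)$. Since $|q|\le r/2$ on an interval of length $p$, we can write $\nu=p\nu_0+(1-p)\nu_1$ with $\nu_0$ supported in $[-r/2,r/2]$. Given a $p$-close pair, put common values from $\nu_1$ on $K$, and values from $\nu_0$ on $S\setminus K$ and $S'\setminus K$. This produces two random draws at distance at most $r$.

Lemma 4 and (13) now give the hypotheses of Lemma 1 with $\alpha\lesssim\eta$. That lemma and (13) prove (4). We relabel the coordinates of $b$ so that $\pi(j)=j$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^{m'}$.

**Step 2: corresponding columns are nearly parallel.** Put $\gamma_j=\langle A_j,B_j\rangle/\|B_j\|^2$. We claim that

$$\mathbb E\sum_{j\in S}\|A_j-\gamma_jB_j\|^2\lesssim\zeta k. \tag{14}$$

Let $Q_I$ project onto the orthogonal complement of $\operatorname{Span}\{B_I\}$. Removing one index from $I$ raises $\|Q_IA_S\|_F^2$ by at most $L^2$, and adding one cannot raise it. Lemma 3 and (4) therefore give

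$$\mathbb E\|Q_SA_S\|_F^2\lesssim\eta k. \tag{15}$$

Write $A_S=B_SM+Q_SA_S$. Then

$$\|A_j-\gamma_jB_j\|^2\le\|A_j-M_{jj}B_j\|^2\le\|Q_SA_j\|^2+L^2\sum_{i\ne j}M_{ij}^2 ,$$

so it remains to bound the off-diagonal entries of $M$. Choose $i\in S$ uniformly and put $I=S\setminus\{i\}$. The vector $Q_IB_i$ lies in $\operatorname{Span}\{B_S\}$ and has norm at least $1/L$. Its inner product with $A_j$ is $M_{ij}\|Q_IB_i\|^2$. Hence

$$\sum_{j\in I}M_{ij}^2\le L^4\|A_I^\top Q_IB_i\|^2. \tag{16}$$

Form a second copy by keeping $a_I$ and independently redrawing the position and value of the remaining entry. Then $\|a-a'\|\le2/\sqrt k$. By (3), (8), and (9), replacing $A,B,Q$ in $A_I^\top Q_IB_i$ by $A',B',Q'$ changes this vector by an amount with mean square $\lesssim k^{-1/2}+\varepsilon$.

Given $I$ and the second copy, $i$ is uniform in $[m]\setminus I$. We may view it as a uniform element of a uniform $k$-element subset $J$ of $[m]\setminus I$. Since $\|B'_J\|\le L$,

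$$\mathbb E_i\|(A'_I)^\top Q'_IB'_i\|^2\le\frac{L^2}k\|Q'_IA'_I\|_F^2\le\frac{L^2}k\big(\|Q'_{S'}A'_{S'}\|_F^2+L^2\big).$$

By (15), the expectation of (16) is $\lesssim\eta+k^{-1/2}$. This proves (14).

**Step 3: the ratios $\gamma_j$ are nearly constant.** Fix $j$ and condition on $j\in S$. Consider the compact set of pairs $(a,b)$ in which $a$ has entries bounded by $k^{-1/2}$, at most $k-1$ of them nonzero outside coordinate $j$, and $b$ is an $\ell$-sparse vector in the unit ball. Both $\gamma_j$ and $\delta$ are continuous on this set.

Let $\|x\|_0$ count nonzero entries. For two pairs in the set, $\|a-a'\|^2\le4\|a-a'\|_0/k$. So (3), (8), and (9) give

$$|\gamma_j-\gamma_j'|\lesssim(\|a-a'\|_0/k)^{1/4}+\delta^{1/2}+\delta'^{1/2}+\varepsilon .$$

Since $(x/k)^{1/4}\le k^{-1/8}+k^{-5/8}x$ for $x\ge0$, there is $C_1\lesssim1$ such that

$$|\gamma_j-\gamma_j'|\le\lambda\|a-a'\|_0+\psi+\psi',\qquad\lambda=C_1k^{-5/8},\quad\psi=C_1(k^{-1/8}+\delta^{1/2}+\varepsilon).$$

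As in McShane's extension formula, define

$$\Gamma(x)=\min_{(a',b')}\big(\gamma_j'+\psi'+\lambda\|x-a'\|_0\big).$$

This function is lower semicontinuous. It changes by at most $\lambda$ when one coordinate changes, and $|\Gamma(a)-\gamma_j|\le\psi$.

Reveal $a_j$, and then the other $k-1$ positions with their values, one at a time in random order. Two outcomes of a step can be coupled, by exchanging their positions in the remaining steps, so that the final vectors differ in at most two coordinates. The martingale increments of $\Gamma(a)$ are thus at most $2\lambda$, and its variance is at most $4k\lambda^2\lesssim k^{-1/4}$.

Let $d_j=\mathbb E[\Gamma(a)\mid j\in S]$. We have shown that

$$\mathbb E[(\gamma_j-d_j)^2\mid j\in S]\lesssim k^{-1/4}+\varepsilon^2+\mathbb E[\delta\mid j\in S].$$

The last term averages over $j$ to $\mathbb E\delta\le\varepsilon$. Together with (14), this proves (5). If $|d_j|$ lies outside $[(2L^2)^{-1},2L^2]$, then $\|A_j-d_jB_j\|\ge1/(2L)$ always, whereas $\|A_j-B_j\|\le2L$. We may therefore replace each such $d_j$ by $1$ and keep (5).

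**Step 4: values.** Choose $k$ disjoint ordered pairs of indices uniformly, and give all $2k$ indices independent values as in Definition 2. For $\xi\in\{\pm1\}^k$, let $a(\xi)$ keep the member of each pair selected by $\xi$. Take $\xi$ uniform, and obtain $\xi'$ by flipping each sign independently with probability $\varepsilon$. Consider copies with $a=a(\xi)$ and $a'=a(\xi')$, and put $R=S\setminus S'$ and $R'=S'\setminus S$.

The distance $t=\|a-a'\|$ satisfies $t^2\le2|R|/k$, and $|R|$ is binomial. Hence

$$\mathbb Et^3\le(\mathbb Et^2\,\mathbb Et^4)^{1/2}\lesssim\varepsilon(\varepsilon^{1/2}+k^{-1/2})\le\varepsilon\zeta .$$

Put $X=b-Da$ and $G=A-B_{[m]}D$. Then

$$B(X-X')=\big[B(b-b')-A(a-a')\big]+Ga_R-G'a'_{R'}-(G-G')a'_{R'} .$$

By (3), (9), and (10), the first and last terms have norm $\lesssim t^{3/2}+\varepsilon+\delta+\delta'$. Their mean squares are therefore $\lesssim\varepsilon\zeta$. Given $(a,b)$, the set $R$ contains each element of $S$ independently with probability $\varepsilon$. So (5) gives

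$$\mathbb E\|Ga_R\|^2\le\varepsilon^2\,\mathbb E\|Ga\|^2+\frac\varepsilon k\,\mathbb E\|G_S\|_F^2\lesssim\varepsilon\zeta .$$

The third term is bounded in the same way. The set $S\cup S'\cup T\cup T'$ has at most $4\ell$ elements, so (8) yields $\mathbb E\|X-X'\|^2\lesssim\varepsilon\zeta$.

Let $\phi(a)=\mathbb E[X\mid a]$. Then

$$\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\phi(a)\|^2+\mathbb E\|\phi(a)-\phi(a')\|^2 .$$

The random flips multiply a Walsh function of degree $d$ by $(1-2\varepsilon)^d$ in conditional expectation. Expanding $\phi(a(\xi))$ in Walsh functions gives

$$\mathbb E\|\phi(a)-\phi(a')\|^2\ge4\varepsilon\,\mathbb E\operatorname{Var}_\xi\phi(a(\xi))\ge\varepsilon\,\mathbb E\|\phi(a(\xi))-\phi(a(-\xi))\|^2 .$$

Thus $\phi$ changes by $\lesssim\zeta$ in mean square between draws with uniformly random disjoint supports. Given two independent draws, choose a third with support uniform among those disjoint from both. By symmetry it forms such a disjoint pair with each of them. The triangle inequality gives $\operatorname{Var}\phi(a)\lesssim\zeta$, and hence $\operatorname{Var}X\lesssim\zeta$.

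Finally, let $c$ be the restriction of $\mathbb EX$ to the indices $i$ with $\Pr(i\in T\setminus S)\ge1/2$. By (4) there are $\lesssim\eta k$ of these. At any other index, $X_i=0$ with probability at least $1-\frac12-\frac15$, so $(\mathbb EX_i)^2\le\frac{10}3\operatorname{Var}X_i$. This proves (6). ∎

## III. Statements of sampling theorems

A feature of [2] is that one set of codes serves all generation matrices. The nonlinear theorem has a version of the same kind.

Fix the numerical parameters of Theorem 1, and let $\mathcal F$ be a family of pairs $(f,h)$ that are regular as required there. A subfamily $\mathcal F_0$ is an *$\varepsilon$-net* if each $(f,h)\in\mathcal F$ has some $(f_0,h_0)\in\mathcal F_0$ with $\|f-f_0\|\le\varepsilon$ and $\|h-h_0\|\le\varepsilon$ on the $k$-sparse and $\ell$-sparse vectors of the unit ball, respectively.

**Theorem 2.** *Let $\mathcal F_0$ be a finite $\varepsilon$-net, let $0<\beta<1$, and let $a_1,\dots,a_N$ be independent random draws with*

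$$N\ge\varepsilon^{-2}\log(|\mathcal F_0|/\beta).$$

*With probability at least $1-\beta$, the following holds for all $(f,h)\in\mathcal F$. If $b_1,\dots,b_N$ are $\ell$-sparse vectors in the unit ball with $\|f(a_i)-h(b_i)\|\le\varepsilon$ for every $i$, then there are $\pi,D,c$ as in Theorem 1 for which (4) and (6) hold with expectations replaced by averages over the $N$ pairs. The absolute constant $C_0$ may be larger.*

**Corollary 1.** *Suppose that $\mathcal F$ is indexed by a subset of $[-1,1]^d$, and that changing each parameter by at most $x$ changes the outputs by at most $Kx$. Then Theorem 2 holds whenever*

$$N\ge\varepsilon^{-2}\big(d\log(1+2K/\varepsilon)+\log(1/\beta)\big).$$

If $f$ is held fixed, only the parameters of the learner count, and $f$ can be any regular map. The samples need not cover the $\binom mk$ supports or repeat any of them.

Our last theorem supplies the example from the introduction.

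**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Let $0<\varepsilon\le1/2$, $1\le s\le m$, and $n\ge C_2\varepsilon^{-5}s\log(em/s)$. Let $W\in\mathbb R^{n\times m}$ and $w\in\mathbb R^n$ have independent standard normal entries. With probability at least $1-(s/em)^s$, the map*

$$x\mapsto n^{-1/2}\max(Wx+w,0)$$

*is a uniform limit of $(s,3,\varepsilon)$-regular maps.*

Conclusions (4) and (6) extend to uniform limits of regular maps: approximate, and apply Theorem 1 with $2\varepsilon$. Theorem 2 extends as well, since its proof uses only these conclusions and (2). With $s=4k$, the layer itself is an allowed reconstruction map, so successful codings exist.

## IV. Proofs of sampling theorems

*Proof of Theorem 2.* We may assume that $\varepsilon$ is below any fixed negative power of $L$, since otherwise the conclusion is trivial. Fix $(f_0,h_0)\in\mathcal F_0$. Let $\mathcal G(a)$ be the set of $\ell$-sparse $b$ in the unit ball with $\|f_0(a)-h_0(b)\|<4\varepsilon$. If $(f,h)$ is approximated by $(f_0,h_0)$, the codes in the theorem satisfy $b_i\in\mathcal G(a_i)$. It suffices to bound the probability of failure for such pairs by $e^{-\varepsilon^2N}$.

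Suppose first that $\Pr(\mathcal G(a)=\emptyset)>\varepsilon^2$. Except with probability $e^{-\varepsilon^2N}$, some $\mathcal G(a_i)$ is empty, and there is nothing to prove.

Otherwise, call a coding by $\ell$-sparse vectors in the unit ball *admissible* if $b\in\mathcal G(a)$ whenever this set is nonempty. By (2), the error $\|f_0(a)-h_0(b)\|$ never exceeds $4L+4$. Every admissible coding therefore has mean squared error $\lesssim\varepsilon^2$, and Theorem 1 applies to it with $L^{O(1)}\varepsilon$ in place of $\varepsilon$.

Fix one admissible coding $b^0$ and its $\pi,D,c$. Let $b^1$ be another. Applying (4) to an equal mixture of the two gives $\mathbb E|\operatorname{supp}b^0\triangle\operatorname{supp}b^1|\lesssim\eta k$. Also $\mathbb E\|b^0-b^1\|^2\lesssim\varepsilon^2$, by (2). So the same $\pi,D,c$ serve every admissible coding. Define

$$\Delta(a)=\sup_{b\in\mathcal G(a)}\left(\frac{|\operatorname{supp}b\,\triangle\,\pi(\operatorname{supp}a)|}{\eta k}+\frac{\|b-PDa-c\|^2}\zeta\right),$$

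with value zero when $\mathcal G(a)$ is empty. The supremum can be taken over rational vectors. It is thus measurable and nearly attained by an admissible coding, whence $\mathbb E\Delta\lesssim1$.

Since (6) forces $\|c\|\lesssim1$, we also have $0\le\Delta\lesssim1/\varepsilon$. By Hoeffding's inequality, the average of the $\Delta(a_i)$ is $\lesssim1$ except with probability $e^{-2\varepsilon^2N}$. This gives both conclusions. ∎

*Proof of Corollary 1.* Divide the parameter cube into at most $(1+2K/\varepsilon)^d$ cells of side at most $\varepsilon/K$. One member of $\mathcal F$ from each occupied cell gives an $\varepsilon$-net. ∎

*Proof of Theorem 3.* We use [17, Theorem 3.2], which sharpens a result of [18]. It provides absolute constants $c_1,c_2>0$ with the following property. Let $g_1,\dots,g_n\in\mathbb R^d$ be independent standard normal vectors, with $n\ge c_1d\sigma^{-2}\log(1/\sigma)$. With probability at least $1-e^{-c_2d}$, for all nonzero $y,y'$ the matrix

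$$\frac1n\sum_i\mathbf 1[\langle g_i,y\rangle>0]\,\mathbf 1[\langle g_i,y'\rangle>0]\,g_ig_i^\top$$

is within $\sigma$ of its expectation in operator norm.

This property passes to subsets of the coordinates. Take $\sigma=\varepsilon^2/4$ and let $d$ be a large multiple of $s\log(em/s)$. By padding with independent columns and taking a union bound, we obtain the property for every matrix $(W_S\ w)$ with $|S|=s$, with the stated probability.

For $1/2\le z\le2$, put $M_z(x)=n^{-1/2}\operatorname{diag}(\mathbf 1[Wx+zw>0])W$. Let $x,x',u$ be supported in a common $s$-element set, with $\|u\|=1$. The angle $\vartheta$ between $(x,z)$ and $(x',z)$ is at most $2\|x-x'\|$. A standard normal $g$ separates these two vectors with probability $\vartheta/\pi$. Conditionally on that event, $\langle g,(u,0)\rangle^2$ has mean at most $2$. Hence

$$\|(M_z(x)-M_z(x'))u\|^2\le2\vartheta/\pi+4\sigma\le2\|x-x'\|+\varepsilon^2. \tag{17}$$

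Almost surely no entry of $w$ vanishes. Taking $y=y'=(x,z)$, and then $y=y'=\pm(0,1)$, gives

$$\langle M_z(x)u,n^{-1/2}Wu\rangle=\|M_z(x)u\|^2\in\left[\tfrac7{16},\tfrac9{16}\right],\qquad\|n^{-1/2}Wu\|^2\le\tfrac98. \tag{18}$$

Let $f$ be the average of $n^{-1/2}\max(Wx+zw,0)$ over $z$ in a short interval around $1$. This map is $C^1$, and its Jacobian is the average of $M_z(x)$. Inequality (17) gives (3). Integrating (18) along the segment from $x'$ to $x$ gives (2) with $L=3$. As the interval shrinks, $f$ converges uniformly to the given layer. ∎

## V. Discussion

We have shown that uniqueness in sparse coding extends to nonlinear maps, with constant noise and nearly linearly many samples. Three simple examples explain the form of Theorem 1.

First, some dependence on $k$ is necessary in (6). Let $h$ be the identity, $f(x)_j=x_j/2+x_j^2/8$, and $b=f(a)$. Reconstruction is exact, but the mean squared distance of $b$ from every affine function of $a$ is at least of order $1/k$. Thus (6) does not conflict with the counterexample in [5].

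Second, the offset is necessary. If $k\ge1/\varepsilon$, the learner can afford a unit that is always on. Take $f(x)=(x,0)$, $h(b)=2b-\mathbf e_{m+1}$, and $b=(a/2,1/2)$.

Third, the lower bound in (2) cannot be dropped for $h$ when $m'$ is unrestricted. The learner could keep two identical sets of units and choose between them by a coin toss.

We have not optimized the exponents or the power of $L$. Our proof uses uniformly random supports, and we leave open which other support distributions suffice and whether (3) can be removed. Like [2], we do not show that any particular learning algorithm converges.

*On the mathematics.* Lemma 1 is a local, average-case counterpart of the main lemma in [2]. Its proof adapts three known ideas: the four-point test from direct sum testing [19], the Friedgut–Kalai–Naor theorem on nearly linear Boolean functions [20], [21], and the distinction between stars and triangles in Whitney's theorem on line graphs [22]. Step 3 of Theorem 1 rests on the fact that concentration of measure makes each partial derivative of a smooth map nearly constant in a fixed direction. A similar phenomenon obstructs smooth approximation in Hilbert space [23].

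*On data analysis.* If the data follow our model, any two successful regular sparse autoencoders learn nearly the same codes, whatever their architectures. Extra width does no harm, since by (4) the unmatched units carry only a small fraction of the activations.

*On neuroscience.* The argument of [2], [3] does not depend on linear transmission. A receiving region needs to know neither the weights nor the response functions of the projecting neurons. If the pathway and the region's own sparse model are regular, and the model explains its input, then its units reproduce those of the sender, each with a nearly fixed gain.

## Appendix: Combinatorics of supports

Here we prove Lemma 1. All implied constants are absolute. Put $\kappa=\alpha/p^3$. We may assume that $\kappa$ is below a small constant, since otherwise any injection works. Write $\mathbf 1_S$ for the indicator vector of $S$, with entries $x_j$, and put $\Phi(S)=\mathbf 1_{F(S)}$. For vectors $u_1,\dots,u_m$ and uniform $S$, the variance formula for sampling without replacement gives

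$$\operatorname{Var}\sum_{j\in S}u_j\le\frac km\sum_{j=1}^m\|u_j\|^2. \tag{19}$$

*Proof of Lemma 1.*

**Step 1: $\Phi$ is nearly linear.** Choose $k$ disjoint ordered pairs $(j_t,j_t')$ uniformly. Independently give each $t$ color 1 or color 2, each with probability $p/2$, and otherwise no color. Let $S^{00}=\{j_1,\dots,j_k\}$. Obtain $S^{10}$, $S^{01}$, and $S^{11}$ by replacing $j_t$ with $j_t'$ for color 1, for color 2, and for both colors, respectively. Any two of these four sets are $p$-close.

For a function $\phi$ on $\binom{[m]}k$, let

$$\square\phi=\phi(S^{00})-\phi(S^{10})-\phi(S^{01})+\phi(S^{11}).$$

Then $\|\square\phi\|^2$ is the sum of the four squared sides of a quadrilateral minus its two squared diagonals. It vanishes for $\phi(S)=\mathbf 1_S$. Six applications of (7) give $\mathbb E\|\square\Phi\|^2\le6\alpha k$.

The real functions on $\binom{[m]}k$ form an orthogonal sum $V_0\oplus\dots\oplus V_k$ of inequivalent irreducible representations of the symmetric group. The space $V_0\oplus V_1$ consists of the linear forms in the $x_j$, and $V_d$ contains $\chi_d=\prod_{i\le d}(x_{2i-1}-x_{2i})$; see [24]. The quadratic form $\mathbb E(\square\phi)^2$ is invariant under permutations. By Schur's lemma it equals $\sum_d\mu_d\,\mathbb E\phi_d^2$, where $\phi_d$ is the component in $V_d$ and $\mu_d\ge0$.

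Let $d\ge2$, and condition on a value of $S^{00}$ with $\chi_d\ne0$. This set contains one element of $\{1,2\}$ and one of $\{3,4\}$. With probability $p^2/4$ they receive colors 1 and 2, in that order. Independently, the other two elements of $\{1,2,3,4\}$ avoid all the $j_t'$ with probability

$$\frac{(m-2k)(m-2k-1)}{(m-k)(m-k-1)}\ge\frac12 .$$

When both events occur, $\chi_d$ vanishes at the other three sets. So $\mu_d\ge p^2/8$. Applying this to each coordinate of $\Phi$ gives a matrix $W$ with

$$\mathbb E\|\Phi(S)-W\mathbf 1_S\|^2\le48\,\alpha k/p^2. \tag{20}$$

**Step 2: the coefficients are nearly integers.** Fix the pairs $(j_t,j_t')$, and let $S$ take one member of each independently and uniformly. For row $i$ of $W$, put

$$Y=(W\mathbf 1_S)_i,\qquad y_t=W_{ij_t}-W_{ij_t'},\qquad z=\mathbb E(Y-\Phi_i)^2.$$

We claim that $\Sigma=\sum_t\operatorname{dist}(y_t,\mathbb Z)^2$ is at most $90z$. Since $\Phi_i$ is an integer,

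$$1-2\pi^2z\le\big|\mathbb E\,e^{2\pi\sqrt{-1}\,Y}\big|=\prod_t|\cos\pi y_t|\le e^{-\pi^2\Sigma/2}.$$

If $z\le1/(4\pi^2)$, this gives $\Sigma\le8z$. Otherwise, since $\operatorname{Var}\Phi_i\le1/4$, we have $\Sigma\le\sum y_t^2=4\operatorname{Var}Y\le8z+2\le90z$.

Sum the claim over rows and average over the pairs. By (20), the mean squared distance of $W_j-W_{j'}$ from $\mathbb Z^{m'}$, over distinct $j,j'$, is $O(\alpha/p^2)$. Fix the best $j'$, and round each $W_j-W_{j'}$ to a nearest integer vector $Z_j$. Then (19) and (20) give

$$\operatorname{Var}\big(\Phi(S)-Z\mathbf 1_S\big)=O(\alpha k/p^2). \tag{21}$$

**Step 3: most columns of $Z$ form a regular simplex.** Let $\mathcal M$ be any matching on $[m]$. Take $S$ uniform and mark each element independently with probability $p$. Whenever an edge of $\mathcal M$ contains exactly one element of $S$ and that element is marked, move the element and its mark to the other endpoint. This involution preserves the law of the marked set and fixes the unmarked elements. It therefore produces a $p$-close pair $S,S'$.

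Each edge is used with probability

$$\omega=\frac{2pk(m-k)}{m(m-1)}\ge\frac{pk}m .$$

The signed moves along different edges are uncorrelated, by symmetry under exchanging the endpoints of one edge. Hence

$$\mathbb E|S\triangle S'|=2\omega|\mathcal M|,\qquad\mathbb E\|Z(\mathbf 1_S-\mathbf 1_{S'})\|^2=\omega\sum_{\{j,j'\}\in\mathcal M}\|Z_j-Z_{j'}\|^2 .$$

Comparing these through (7) and (21) gives

$$\Big(\sum_{\{j,j'\}\in\mathcal M}\|Z_j-Z_{j'}\|^2\Big)^{1/2}=(2|\mathcal M|)^{1/2}+O(\sqrt{\kappa m}). \tag{22}$$

Take a maximal matching among the pairs with $\|Z_j-Z_{j'}\|^2\le1$, and another among those with $\|Z_j-Z_{j'}\|^2\ge3$. By (22), each has $O(\kappa m)$ edges. Let $J$ be the set of indices missed by both. Then $\|Z_j-Z_{j'}\|^2=2$ for all distinct $j,j'\in J$. Since $\kappa$ is small, $|J|\ge0.9m$, and so $|J|\ge5$.

Fix $j_0\in J$. For the other $j\in J$, the vector $Z_j-Z_{j_0}$ is a sum of two signed basis vectors, and any two of these vectors have inner product $1$. Thus any two share exactly one coordinate, with the same sign. A family of at least four pairwise intersecting two-element sets has a common element. It follows that

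$$Z_j=z_0+s_j\mathbf e_{\pi(j)}\qquad(j\in J)$$

for a fixed vector $z_0$, signs $s_j$, and an injection $\pi:J\to[m']$.

Now match the indices outside $J$ into $J$. Then (22) gives $\sum_{j\notin J}\|Z_j-z_0\|^2=O(\kappa m)$. By (19) and (21),

$$\sum_{j\in J}\operatorname{Var}\big(\Phi_{\pi(j)}-s_jx_j\big)=O(\kappa k). \tag{23}$$

**Step 4: most signs are positive.** Let $n_j$ be an integer nearest to the mean of $\Phi_{\pi(j)}-s_jx_j$. Let $u_j$ be the probability that this integer-valued variable differs from $n_j$. Then $u_j$ is at most four times its variance, so $\sum u_j=O(\kappa k)$ by (23).

Put $\theta=k/m\le1/5$, and discard the $O(\kappa m)$ indices with $u_j\ge\theta$. For each remaining $j$, the equality $\Phi_{\pi(j)}=n_j+s_jx_j$ occurs both with $x_j=0$ and with $x_j=1$. It must therefore read either $\Phi_{\pi(j)}=x_j$ or $\Phi_{\pi(j)}=1-x_j$. Call the two sets of indices $J_+$ and $J_-$. Then

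$$(1+\alpha)k\ge\mathbb E|F(S)|\ge\theta|J_+|+(1-\theta)|J_-|-\sum_ju_j\ge k+\tfrac35|J_-|-O(\kappa k).$$

So $|J_-|=O(\kappa k)$, and $J_+$ omits only $O(\kappa m)$ indices. Extend $\pi$ to an injection on $[m]$. Then

$$\mathbb E|\pi(S)\setminus F(S)|\le\theta\,(m-|J_+|)+\sum_ju_j=O(\kappa k).$$

Since $|F(S)\triangle\pi(S)|=|F(S)|-k+2|\pi(S)\setminus F(S)|$, the lemma follows. ∎
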